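# Candidate Deletion for Kemeny Score: Approximation Schemes and Exact Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Thakur asked how cheaply a set of rankings can be manipulated so that its total Kendall tau distance from a given ranking becomes at most $k$. They gave polynomial-time algorithms for every action they considered except candidate deletion, which they solved for $k=0$. We treat candidate deletion for arbitrary $k$ and any number of rankings. Our main result is an approximation scheme that respects the distance bound $k$ and exceeds the minimum deletion cost by a factor of at most $1+\varepsilon$. For fixed $\varepsilon$, it runs in randomised polynomial time when the ratio of the largest to the smallest cost is bounded, and in deterministic quasi-polynomial time for arbitrary costs. We also solve the problem exactly, for $m$ candidates and arbitrary costs, in time $m^{O(\sqrt k)}$ times a polynomial. Finally, we show that it is W[1]-hard with parameter $k$, and NP-complete, for three rankings and unit costs.

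## 1 Introduction

Kemeny's rule judges a ranking by its total Kendall tau distance from the input rankings, that is, by the number of pairwise disagreements. Finding the best ranking is NP-hard even for three input rankings [15, 18], and making a prescribed ranking the best one by manipulation is also intractable [9]. Jain and Thakur [13] proposed a more modest goal: the prescribed ranking need only come within distance $k$ of the manipulated input. They showed that this is decidable in polynomial time for \$-bribery, swap bribery, ranking deletion, and the completion of rankings given on subsets of the candidates. One action resisted their methods.

> **Candidate Deletion-Kemeny Score**
>
> **Input:** a set $\mathcal C$ of $m$ candidates, rankings $R_1,\dots,R_n$ and $X$ over $\mathcal C$, costs $c\colon\mathcal C\to\mathbb N$, a budget $B$, and an integer $k\ge0$.
>
> **Question:** Is there a set of candidates of total cost at most $B$ whose deletion from all rankings leaves $X$ at total Kendall tau distance at most $k$ from $R_1,\dots,R_n$?

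Jain and Thakur solve the case $k=0$ [13, Theorem 16]. For one ranking, they prove equivalence with weighted Partial Vertex Cover on permutation graphs [13, Theorem 19]. The general complexity is their main open question. The problem is a partial vertex cover problem with weighted edges, so the minimum cost can be approximated within a factor of 2 [4]. We know of no better earlier guarantee.

We replace this factor by $1+\varepsilon$ without relaxing $k$. If the costs differ by a factor of at most $\rho$, our randomised algorithm takes time $m^{\mathrm{poly}(1/\varepsilon,\log\rho)}$ times a polynomial in the input length. We also extend the exact algorithm from $k=0$ to every fixed $k$, and show that the exponent must depend on $k$ unless FPT = W[1]. Table 1 collects the results.

| Task | Earlier | This paper |
|---|---|---|
| Minimise cost, bounded cost ratio | factor 2 [4] | factor $1+\varepsilon$, randomised polynomial time [Theorem 5] |
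| Minimise cost, arbitrary costs | factor 2 [4] | factor $1+\varepsilon$, deterministic quasi-polynomial time [Theorem 5] |
| Exact solution, arbitrary costs | P for $k=0$ [13] | time $m^{O(\sqrt k)}\cdot\mathrm{poly}$ [Theorem 8] |
| Hardness | open in [13] | W[1]-hard in $k$ and NP-complete, for three rankings and unit costs [Theorem 10] |

*Table 1: Results for Candidate Deletion-Kemeny Score. All algorithms allow any number of rankings.*

**Related Work.** Kenyon-Mathieu and Schudy [14] gave a polynomial-time approximation scheme (PTAS) for computing a Kemeny ranking. On interval graphs, schemes were recently found for covering the most edges with a given number of vertices [2], and for Max-Cut and other maximum constraint satisfaction problems [1, 6]. The latter guarantees permit an error proportional to the number of covered or satisfied edges. For us, that error could be far larger than $k$.

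Our scheme borrows several ideas:

- sampling and low-complexity approximation of dense instances [3, 10];
- weighted sampling under a triangle inequality [8];
- replacing an optimal solution piece by piece [11];
- well-separated pair decompositions [5].

The additional work lies in charging the errors at all scales to the cost of the *deleted* candidates, while keeping the number of states polynomial. Our exact algorithm uses a local version of the fact that cocomparability graphs of bounded degree have bounded bandwidth [19]. Our reduction uses nearly opposite rankings in the manner of McGarvey [17].

**Road Map.** After the notation of Section 2, Section 3 develops the approximation scheme. Section 4 gives the exact algorithm and Section 5 the hardness result. Section 6 lists open questions.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $x^+=\max\{x,0\}$, and $\log$ has base 2. The length of an instance is $|\mathcal I|$. Functions are extended to sets by summation, so $c(Z)=\sum_{v\in Z}c(v)$ and $M(P,Q)=\sum_{u\in P,v\in Q}M(u,v)$.

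Deleting a candidate never increases the distance. We may therefore assume that all costs are positive, and also that $B\ge1$ and $m\ge2$. Put
$$\rho=\min\{m,\ \max_v c(v)/\min_v c(v)\}.$$

We write $u<v$ if $u$ precedes $v$ in $X$. Let $w(u,v)=w(v,u)$ be the number of input rankings that order $u,v$ differently from $X$, with $w(u,u)=0$. If the set $S$ is kept, the distance is $w(S)=\sum_{\{u,v\}\subseteq S}w(u,v)$.

**Observation 1.** *If $u<p<v$, then $w(u,v)\le w(u,p)+w(p,v)$.*

Indeed, a ranking that puts $v$ before $u$ must put $p$ before $u$ or $v$ before $p$.

**Observation 2.** *Let $P,Q$ be subsets of a finite linear order. Let $D$ be a union of intervals $J$, each satisfying $|J\cap P|\le\beta|J\cap Q|$. Then $|D\cap P|\le2\beta|Q|$.*

To see this, sum over a minimal subfamily with union $D$. It covers no element more than twice.

## 3 Approximating Candidate Deletion-Kemeny Score

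The scheme has three stages. We first show that a small extra cost creates slack in the distance bound and limits the disagreements of each remaining candidate. We then group pairs of candidates into boxes and approximate the weight within each box. Finally, a dynamic program along $X$ finds a solution whose total error fits into the slack.

Fix $\varepsilon\in(0,1]$, let $K=\lceil100/\varepsilon\rceil$, and let $Z^*$ be a solution of the given instance.

**Creating slack.** We delete all candidates of cost at most $B/(Km)$, paying at most $B/K$. Fewer than $K$ members of $Z^*$ cost more than $B/K$. We guess and delete them, and keep the set $F$ of all other candidates of cost more than $B/K$. Here and below, guessing means trying every possibility.

Let $V$ be the set of undecided candidates. Their costs differ by a factor of at most $\rho$. For $S\subseteq V$, put $f(S)=w(S\cup F)$. This function is monotone, and $f(V\setminus Z^*)\le k$. If $c(V\setminus Z^*)\le B/K$, deleting all of $V$ is good enough. We assume otherwise from now on.

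**Lemma 1.** *There are a partition $V=Z_1\cup S_1$ and a number $\theta=d/c(v)$, with $v\in V$ and $d\in\{0,\dots,nm\}$, such that*
$$c(Z_1)\le c(Z^*\cap V)+\frac{2B}K,\qquad f(S_1)\le k-\frac{\theta B}{2K},\qquad w(u,S_1)\le\theta c(u)\quad\text{for all }u\in S_1.$$

*Proof.* Sort $S^*=V\setminus Z^*$ by non-increasing ratio $w(u,S^*)/c(u)$. Let $H$ be the shortest prefix of cost at least $B/K$, and let $\theta$ be the ratio of its last member. Then $c(H)\le2B/K$. Set $S_1=S^*\setminus H$. The pairs of $S^*$ that meet $H$ have total weight at least $\frac12\sum_{u\in H}w(u,S^*)\ge\theta B/(2K)$. The last inequality of the lemma follows from the sorting. ∎

The algorithm guesses $\theta$.

**Boxes.** Let $c_0$ be the least cost in $V$, and let $q=1+\lfloor\log\rho\rfloor$. The *class* of $v\in V$ is $\lfloor\log(c(v)/c_0)\rfloor\in\{0,\dots,q-1\}$. The *layer* $V_\alpha$ consists of the candidates of class at least $\alpha$. Let $w_\alpha(u,v)=w(u,v)$ if the smaller of the two classes is $\alpha$, and let it be zero otherwise. Thus $w=\sum_\alpha w_\alpha$ on $V$.

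Give the members of $V_\alpha$ ranks $0,1,\dots$ in the order of $X$. A pair is *near* in this layer if its ranks differ by at most $K$. For every $N=1,2,4,\dots$, divide $V_\alpha$ into *blocks* according to the index $\lfloor\mathrm{rank}/N\rfloor$.

A *box* $e$ of size $N$ is a pair $(U,W)$ of these blocks whose indices $a,b$ satisfy
$$b-a>K\ge\lfloor b/2\rfloor-\lfloor a/2\rfloor.$$
In particular, $b-a\le2K+1$. As $N$ doubles, the difference between the block indices of two candidates never increases, and it eventually becomes zero. Hence every pair $u<v$ of $V_\alpha$ is either near or lies in $U\times W$ for exactly one box of this layer, and not both.

The *span* $J\subseteq V_\alpha$ of the box is the union of the blocks $a,\dots,b$. Its *gap* $G$ is the union of the blocks $a+2,\dots,b-2$. Thus
$$|G|\ge(K-2)N,\qquad |J\setminus G|\le4N,\qquad |J|\le(2K+2)N. \tag{1}$$
We add the subscript $e$ to these symbols when needed.

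The *window* of $e$ is the smallest interval of $V$ containing all members of $V_\alpha$ within rank distance $(2K+2)N$ of $J$. For a fixed layer and size, a given candidate lies in at most $(8K+9)(K+1)$ windows. In total, it lies in at most
$$r=10qK^2\lceil\log(2m)\rceil$$
windows.

**Labels.** Set
$$\Gamma=200K^2\theta,\qquad s=\lceil\log(128Kq\rho)\rceil,\qquad L=8rK^s.$$
For each box, draw $L$ independent uniform tuples from $G^s$. This is the only use of randomness.

A *labelling* gives each box $e$, say of layer $\alpha$, a label from $\{\mathsf{drop},\mathsf{all}\}\cup[L]$. The label defines a function $A_e$ on $U\cup W$, which we extend by zero elsewhere.

- For $\mathsf{drop}$, let $A_e(u)=\infty$ if $u$ has class $\alpha$, and $A_e(u)=0$ otherwise.
- For $\mathsf{all}$, the *pivots* are the members of $G$. For $j\in[L]$, they are the entries of the $j$th tuple, with multiplicity. In both cases, $A_e(u)/N$ is the least $t$ such that $w(u,p)\le t$ for more than half of the pivots $p$.

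In the second item, at least half of the pivots satisfy $w(u,p)\ge A_e(u)/N$. Two strict majorities share a pivot, so Observation 1 gives
$$w_\alpha(u,v)\le\frac{A_e(u)+A_e(v)}N\qquad(u\in U,\ v\in W). \tag{2}$$
For the label $\mathsf{drop}$, inequality (2) holds by the definition of $w_\alpha$.

Order the boxes of each layer by non-increasing size, breaking ties in a fixed way. A candidate $u\in U_e\cup W_e$ is *alive* in $e$ if the sum of $A_{e'}(u)$ over the boxes $e'$ of this layer, up to and including $e$, is at most $\Gamma c(u)$. Let $U'_e$ and $W'_e$ be the alive parts of $U_e$ and $W_e$. For every layer and every $u$, considering the last box in which $u$ is alive shows that
$$\sum_{e\text{ in the layer}:\ u\in U'_e\cup W'_e}A_e(u)\le\Gamma c(u). \tag{3}$$
This bound will keep the errors from adding up over the $\log m$ box sizes.

A candidate is *forced* if it belongs to $U_e\cup W_e$ for some box $e$ in which it is not alive. A labelling is *short* if, for every $v\in V$, the numerical labels of the boxes whose windows contain $v$ sum to at most $L$.

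**Lemma 2.** *With probability at least $1/2$, there is a short labelling under which the forced members of $S_1$ have total cost at most $50B/K$.*

*Proof.* For the analysis, continue each sequence of random tuples indefinitely. Label a box $\mathsf{drop}$ if $|S_1\cap G|<|G|/K$, and $\mathsf{all}$ if $|S_1\cap G|\ge3|G|/4$. Call the remaining boxes *sampled*. Label each of them with the index of its first tuple that lies entirely in $S_1$. That tuple is uniform in $(S_1\cap G)^s$.

*The labelling is short.* The numerical labels are independent geometric variables with success probability at least $K^{-s}$. By the Chernoff bound, a sum of at most $r$ of them exceeds $L$ with probability at most $\Pr[\mathrm{Bin}(L,K^{-s})<r]\le\exp(-r)$. Since $m\exp(-r)\le1/4$, all the required sums are at most $L$ with probability at least $3/4$. In that event, every numerical label belongs to $[L]$.

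*Candidates with an infinite value.* By (1) and $K\ge100$, a box labelled $\mathsf{drop}$ satisfies
$$|J\cap S_1|\le|G|/K+4N\le(6/K)\,|J\cap Z_1|.$$
By Observation 2, the spans of these boxes in layer $\alpha$ contain at most $(12/K)|Z_1\cap V_\alpha|$ members of $S_1$. Only those of class $\alpha$ can receive the value $\infty$ in this layer. Over all layers, their cost is at most
$$\frac{12}K\sum_\alpha2^{\alpha+1}c_0\,|Z_1\cap V_\alpha|\le\frac{48}Kc(Z_1)\le\frac{49B}K.$$

*The other candidates.* Fix a layer and a candidate $u\in S_1$ that receives no infinite value. Only boxes with $u\in U\cup W$ and a label other than $\mathsf{drop}$ contribute to $\sum_eA_e(u)$. For these boxes, put
$$\mu_e=\frac{N\,w(u,S_1\cap G)}{|S_1\cap G|}\le2w(u,S_1\cap G).$$
If $p\in G$, the rank distance between $u$ and $p$ lies between $N$ and $(2K+2)N$. For given $p$, this allows at most $K$ sizes $N$. For each size, $u$ belongs to $U\cup W$ for at most $3K$ boxes. Lemma 1 now gives
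$$\sum_e\mu_e\le6K^2w(u,S_1)\le6K^2\theta c(u)\le\Gamma c(u)/32.$$

If $e$ is labelled $\mathsf{all}$, at least $|G|/4$ members $p$ of $S_1\cap G$ satisfy $w(u,p)\ge A_e(u)/N$. Hence $A_e(u)\le4\mu_e$.

If $e$ is sampled and $t\ge1$, each pivot satisfies $Nw(u,p)>t\mu_e$ with probability at most $1/t$. Therefore $\Pr[A_e(u)>t\mu_e]\le2^st^{-s/2}$, and
$$\mathbb E\,(A_e(u)-16\mu_e)^+\le\mu_e\int_{16}^\infty2^st^{-s/2}\,dt\le16\cdot2^{-s}\mu_e.$$
By Markov's inequality, $\sum_eA_e(u)>32\sum_e\mu_e$ has probability at most $2^{-s}$. So this layer forces $u$ with probability at most $2^{-s}$. It never forces $u$ if $u$ lies outside the spans of its sampled boxes.

A sampled box satisfies $|J|\le8|J\cap Z_1|$. By Observation 2, the sampled spans of one layer contain at most $16|Z_1|$ candidates, of total cost at most $16\rho c(Z_1)\le32\rho B$. The expected cost of the candidates forced in this way, over all layers, is at most $32q\rho2^{-s}B\le B/(4K)$. Their cost is thus at most $B/K$ with probability at least $3/4$. A union bound finishes the proof. ∎

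**Sketches.** The next lemma describes how any subset of one side of a box interacts with the other side. The number of descriptions is independent of $N$.

Let $0<\eta,\zeta\le1/2$ be rational. Let $U,W$ be disjoint sets of size at most $N$. Let $A$ and $M$ be nonnegative rational functions on $U\cup W$ and $U\times W$, with $M(u,v)\le(A(u)+A(v))/N$. A vector $\ell\in\mathbb Q^U$ *represents* $T\subseteq W$ if
$$|\ell(Y)-M(Y,T)|\le\eta A(Y\cup T)+\zeta A(U\cup W)\qquad\text{for all }Y\subseteq U. \tag{4}$$
This can be tested in polynomial time, since each of the two inequalities in (4) is linear in the indicator vector of $Y$.

**Lemma 3.** *Let $h=\lceil8\eta^{-2}\ln(20/\zeta)\rceil$. There is a list of $\zeta^{-O(h)}$ vectors that contains a representative of every $T\subseteq W$. It can be computed deterministically in time $(N/\zeta)^{O(h)}$ times a polynomial in the input length.*

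*Proof.* First suppose that $M(u,v)\le b(u)\pi(v)$, where $b\ge0$ and $\pi$ is a probability distribution on $W$. We construct a list with the error bound
$$\eta\,\pi(T)\,b(Y)+\zeta\,b(U) \tag{5}$$
in place of the right side of (4). Columns with $\pi(v)=0$ vanish and can be ignored. Put $\eta'=\eta/4$ and $\zeta'=\zeta/5$.

Fix a multiple $\lambda\in(0,1]$ of $\zeta'$, and let $P_\lambda=\{x\in[0,1]^W:\sum_v\pi(v)x_v=\lambda\}$. For $\sigma=(v_1,\dots,v_h)\in W^h$, define
$$\ell_\sigma(u)=\frac\lambda h\sum_{i=1}^h\frac{M(u,v_i)}{\pi(v_i)}.$$
Say that $\sigma$ *fits* $x\in P_\lambda$ if
$$\sum_{u\in U}\bigl(|\ell_\sigma(u)-(Mx)(u)|-\eta'\lambda b(u)\bigr)^+\le\zeta'b(U).$$
In that case, $|\ell_\sigma(Y)-(Mx)(Y)|\le\eta'\lambda b(Y)+\zeta'b(U)$ for every $Y\subseteq U$.

Draw the $v_i$ independently with probabilities $\pi(v)x_v/\lambda$. Then $\ell_\sigma(u)$ is an average of variables in $[0,\lambda b(u)]$ with mean $(Mx)(u)$. By Hoeffding's inequality, it deviates from the mean by more than $\eta'\lambda b(u)$ with probability at most $\zeta'/2$. The deviation never exceeds $b(u)$, so by Markov's inequality $\sigma$ fits $x$ with probability at least $1/2$. Consequently, the set $\mathrm{Fit}(x)$ of tuples that fit $x$ has measure at least $\lambda^h/2$ under the product distribution $\pi^h$.

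For each $\sigma$, use linear programming to find a point $x_\sigma\in P_\lambda$ that it fits, if there is one. Among these points, select a maximal family whose sets $\mathrm{Fit}$ are pairwise disjoint. The family has at most $2\lambda^{-h}$ members. Our list consists of the zero vector and the vectors $Mx'$ for all selected points $x'$, over all $\lambda$.

Now consider $T\subseteq W$. If $\pi(T)<\zeta'$, the zero vector satisfies (5). Otherwise, let $\lambda$ be the largest multiple of $\zeta'$ not exceeding $\pi(T)$, and put $x=(\lambda/\pi(T))\mathbf 1_T$. Then $|M(Y,T)-(Mx)(Y)|\le\zeta'b(U)$. Take $\sigma\in\mathrm{Fit}(x)$. By maximality, some $\sigma'$ fits both $x_\sigma$ and a selected point $x'$. Passing through the sequence
$$Mx,\quad\ell_\sigma,\quad Mx_\sigma,\quad\ell_{\sigma'},\quad Mx'$$
gives $|M(Y,T)-(Mx')(Y)|\le4\eta'\lambda b(Y)+5\zeta'b(U)$. This proves (5).

In general, assume $W\ne\emptyset$ and write $M=M_1+M_2$, where $M_1(u,v)=\min\{M(u,v),A(u)/N\}$. Apply the construction to $M_1$ with $b(u)=A(u)$ and uniform $\pi$. The error is at most $\eta A(Y)+\zeta A(U)$. If $A(W)=0$, then $M_2=0$. Otherwise, apply it to $M_2$ with $b(u)=A(W)/N$ and $\pi(v)=A(v)/A(W)$. The error is at most $\eta A(T)+\zeta A(W)$. The sums of one vector from each list form the required list. ∎

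We use the parameters
$$\eta=\frac1{4800\,qK^3},\qquad\zeta=\frac{\eta^2}{20K\rho}.$$
Given a labelling and a box $e$ of layer $\alpha$, let $M_e$ be the restriction of $w_\alpha$ to $U'_e\times W'_e$, and put $\Lambda_e=A_e(U'_e\cup W'_e)$. By (2), Lemma 3 applies to $M_e$ and to its transpose. We obtain a list $\mathcal L_e$ representing the subsets of $W'_e$, and a list $\mathcal L'_e$ representing the subsets of $U'_e$.

**Plans.** A *plan* consists of a set $Z\subseteq V$, a labelling, and a *mode* for every box. The mode is either *quiet* or a vector $\ell_e\in\mathcal L_e$. In the second case the box is *busy*.

For a box $e$ of layer $\alpha$, let $z_e^-$ count the members of $Z\cap V_\alpha$ before $J_e$, and put $z_e^+=z_e^-+|Z\cap J_e|$. The plan is *valid* if

- (a) $Z$ contains every forced candidate;
- (b) the labelling is short;
- (c) every quiet box satisfies $z_e^+\le\bigl(\lfloor z_e^-/(\eta N_e)\rfloor+2\bigr)\eta N_e$.

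The inequality in (c) holds whenever $|Z\cap J_e|\le\eta N_e$, and it implies $|Z\cap J_e|\le2\eta N_e$.

Put $Y_e=Z\cap U'_e$ and $T_e=Z\cap W'_e$. Let $\tau_e$ be the first vector of $\mathcal L'_e$ that represents $Y_e$. By (a), a valid plan satisfies
$$\begin{aligned}f(V\setminus Z)={}&w(F)+w(V\setminus Z,F)+\sum_\alpha\ \sum_{\substack{\{u,v\}\text{ near in }V_\alpha\\u,v\notin Z}}w_\alpha(u,v)\\&+\sum_e\bigl(M_e(U'_e,W'_e)-M_e(Y_e,W'_e)-M_e(U'_e,T_e)+M_e(Y_e,T_e)\bigr).\end{aligned}$$

Rename the members of $V$ as $1,\dots,m'$ in the order of $X$. For $0\le i\le m'$, define $\Phi_i$ as the right side above, with each term $M_e(Y_e,T_e)$ replaced by
$$\begin{cases}0&\text{if $e$ is quiet},\\ \ell_e(Y_e)+2\eta A_e(Y_e)+\zeta\Lambda_e&\text{if $e$ is busy and }i<\max U_e,\\ \tau_e(T_e)+\zeta\Lambda_e&\text{if $e$ is busy and }i\ge\max U_e.\end{cases}$$
Thus the left side of a busy box is chosen against a guessed sketch of its right side. The right side is then chosen against a sketch of the actual left side.

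For a quiet box, (2) and (c) give $M_e(Y_e,T_e)\le2\eta A_e(Y_e\cup T_e)$. For a busy box we have (4). Summing with the help of (3), every valid plan satisfies
$$f(V\setminus Z)\le\Phi_{m'}+2\eta q\Gamma c(Z). \tag{6}$$

**The dynamic program.** At position $i$ we choose whether $i\in Z$, the labels of the boxes whose windows begin at $i$, and the modes of the boxes whose spans begin at $i$. An *$i$-prefix* consists of the choices at positions up to $i$.

The function $A_e$, the alive sets and the two lists of a box $e$ depend only on certain labels. These are the labels of $e$ and of the earlier boxes $e'$ of its layer for which $U_{e'}\cup W_{e'}$ meets $U_e\cup W_e$. Such boxes are at least as large as $e$, so by (1) their windows contain $J_e$. In particular, these data are known when the mode of $e$ is chosen.

Conditions (a) and (b) for a candidate $v$ are checked at position $v$, and (c) is checked at $\max J_e$. A prefix is *valid* if it passes all its checks.

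We also attach each term of $\Phi_i$, other than the constant $w(F)$, to a position:

- The term $w(v,F)$ and the terms of near pairs $u<v$ are attached to $v$.
- The terms $M_e(U'_e,W'_e)$ and $\zeta\Lambda_e$ are attached to $\min J_e$.
- All other terms of $e$ are sums over candidates $v\in Y_e\cup T_e$, and each summand is attached to its candidate $v$.

The *value* of an $i$-prefix is the sum of the terms of $\Phi_i$ attached to positions up to $i$. Its *signature* records:

1. $\hat c(Z\cap[i])$, where $\hat c(v)=\lfloor Km\,c(v)/B\rfloor\le m$;
2. for each $\alpha$, the number $|Z\cap V_\alpha\cap[i]|$, and which of the last $K$ members of $V_\alpha\cap[i]$ belong to $Z$;
3. the labels of the boxes whose windows contain $i$;
4. for each box with $\min J_e\le i\le\max J_e$, its mode, the number $\lfloor z_e^-/(\eta N_e)\rfloor$, and also $\tau_e$ if the box is busy and $i\ge\max U_e$.

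The signature and the later choices together determine all later checks and all terms of $\Phi_i$ attached after $i$. Indeed, any label they require has a window that reaches beyond $i$, so it is recorded in item 3 or chosen later. Item 2 handles near pairs, items 2 and 4 handle (c), and item 4 supplies the modes and vectors $\tau_e$ that are already fixed.

This yields the following *exchange property*. Replace the $i$-prefix of a valid plan by a valid prefix with the same signature and no larger value. The result is a valid plan with the same $\hat c(Z)$ and no larger $\Phi_i$.

The algorithm starts with the empty prefix. For $i=1,\dots,m'$, it forms all valid extensions of the stored $(i-1)$-prefixes and computes their values. It stores one of least value for each signature.

**Lemma 4.** *If the guesses are correct and the event of Lemma 2 occurs, then some plan stored at the end satisfies $f(V\setminus Z)\le k$ and $c(Z)\le c(Z^*\cap V)+53B/K$.*

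*Proof.* We define a reference plan $\Pi^\circ$ and mark its data with a circle. Take the labelling of Lemma 2, and let $Z^\circ$ consist of $Z_1$ and all forced candidates. Then
$$c(Z^\circ)\le c(Z^*\cap V)+\frac{52B}K,\qquad f(V\setminus Z^\circ)\le k-\frac{\theta B}{2K}. \tag{7}$$
Make $e$ quiet if $|Z^\circ\cap J_e|\le\eta N_e$. Otherwise, choose $\ell_e$ to represent $T_e^\circ$. This plan is valid. Let $E$ be its set of busy boxes. By (4),
$$\Phi_0(\Pi^\circ)\le f(V\setminus Z^\circ)+\sum_{e\in E}\bigl(3\eta A_e^\circ(Y_e^\circ)+\eta A_e^\circ(T_e^\circ)+2\zeta\Lambda_e^\circ\bigr). \tag{8}$$

We construct valid plans $\Pi_0=\Pi^\circ,\Pi_1,\dots,\Pi_{m'}$ such that the $i$-prefix of $\Pi_i$ is stored. The $i$-prefix of $\Pi_{i-1}$ extends a stored prefix, so the algorithm generates it. We obtain $\Pi_i$ by exchanging it for the stored prefix with the same signature. Hence $\Phi_i(\Pi_i)\le\Phi_i(\Pi_{i-1})$.

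Exchanges preserve signatures and later choices. By induction, both $\Pi_{i-1}$ and $\Pi_i$ therefore agree with $\Pi^\circ$ on:

- the total $\hat c(Z)$ and all choices after position $i$;
- the labels of the boxes whose windows contain $i$;
- the modes of the boxes with $\min J_e\le i\le\max J_e$.

The quantities $\Phi_i(\Pi_{i-1})$ and $\Phi_{i-1}(\Pi_{i-1})$ differ only at busy boxes with $\max U_e=i$. Such a box belongs to $E$ and has the same $A_e$, alive sets, mode and set $T_e$ as in $\Pi^\circ$. Its set $Y_e$ may have changed. Nevertheless, (4) compares both $\tau_e(T_e^\circ)$ and $\ell_e(Y_e)$ with $M_e(Y_e,T_e^\circ)$. The increase caused by this box is therefore
$$\tau_e(T_e^\circ)-\ell_e(Y_e)-2\eta A_e^\circ(Y_e)\le2\eta A_e^\circ(T_e^\circ)+2\zeta\Lambda_e^\circ.$$
Adding these increases to (8) and using (3), we obtain
$$\Phi_{m'}(\Pi_{m'})\le f(V\setminus Z^\circ)+3\eta q\Gamma c(Z^\circ)+4\zeta\sum_{e\in E}\Lambda_e^\circ. \tag{9}$$

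Every $e\in E$ satisfies $|J_e|\le(2K+2)|J_e\cap Z^\circ|/\eta$. By Observation 2, the spans of these boxes in one layer contain at most $5K|Z^\circ|/\eta$ candidates, of total cost at most $5K\rho c(Z^\circ)/\eta$. By (3) and the choice of $\zeta$,
$$4\zeta\sum_{e\in E}\Lambda_e^\circ\le\frac{20\zeta K\rho}{\eta}\,q\Gamma c(Z^\circ)=\eta q\Gamma c(Z^\circ).$$

Let $Z$ be the set deleted by $\Pi_{m'}$. Since $\hat c(Z)=\hat c(Z^\circ)$, we have $c(Z)\le c(Z^\circ)+B/K$. This gives the claimed cost, and shows that both $c(Z)$ and $c(Z^\circ)$ are at most $2B$. Now (6), (9) and (7) yield
$$f(V\setminus Z)\le f(V\setminus Z^\circ)+12\eta q\Gamma B=f(V\setminus Z^\circ)+\frac{\theta B}{2K}\le k.\qquad∎$$

It remains to assemble the algorithm and count the signatures.

**Theorem 5.** *Given a yes-instance of Candidate Deletion-Kemeny Score and $\varepsilon\in(0,1]$, a set of cost at most $(1+\varepsilon)B$ whose deletion leaves distance at most $k$ can be found*

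1. *with probability at least $1/2$, in time $m^{((1+\log\rho)/\varepsilon)^{O(1)}}\,|\mathcal I|^{O(1)}$;*
2. *deterministically, in time $m^{((1+\log m)/\varepsilon)^{O(1)}}\,|\mathcal I|^{O(1)}$.*

*On every instance, both algorithms either return such a set or report failure.*

*Proof.* There are at most $(m+1)^K$ guesses for the expensive candidates and $m(nm+1)$ guesses for $\theta$. For each guess, consider $Z=V$ and the sets $Z$ of all plans stored at the end. Add the candidates deleted in advance, and return the result if it meets both required bounds. On a yes-instance, Lemmas 2 and 4 show that, with probability at least $1/2$, some result has distance at most $k$ and cost at most $c(Z^*)+54B/K\le(1+\varepsilon)B$.

Fix a position. Items 1 and 2 of the signature have $m^{O(q)}2^{qK}$ possible values. Item 3 concerns at most $r$ boxes whose numerical labels sum to at most $L$. It therefore has at most
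$$2^r\binom{L+r}r\le\bigl(6(8K^s+1)\bigr)^r$$
values.

Given these items, each of the at most $r$ boxes in item 4 has $\zeta^{-O(h)}$ choices for its mode and $\tau_e$. It has $O(K/\eta)$ choices for $\lfloor z_e^-/(\eta N_e)\rfloor$, because $z_e^-$ is within $(2K+2)N_e$ of a number recorded in item 2.

The quantities $s$, $h$, $1/\eta$ and $\log(1/\zeta)$ are bounded by polynomials in $K$ and $q$, and $r=O(qK^2\log m)$. Hence there are $m^{(Kq)^{O(1)}}$ signatures. A bound of the same form holds for the number of extensions of a prefix and, up to a factor $|\mathcal I|^{O(1)}$, for the time needed to compute the lists. This proves the first statement.

For the second, replace the numerical labels by arbitrary tuples from $G^s$, and omit condition (b). The proof of Lemma 2 shows that a labelling with the required cost bound exists, and Lemma 4 is unaffected. Item 3 now has at most $(m^s+2)^r$ values. Since $q\le1+\log m$, the stated time bound follows. ∎

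To approximate the minimum deletion cost, we try the polynomially many budgets $\lfloor(1+\varepsilon)^j\rfloor\le2c(\mathcal C)$ and keep the cheapest result. This gives the ratio $(1+\varepsilon)^2$, and we rescale $\varepsilon$.

The scheme also applies to the graph problem that arises in [13]. A *cocomparability graph* is the incomparability graph of a partial order. Permutation graphs and interval graphs are examples.

**Corollary 6.** *On cocomparability graphs, finding a minimum-cost vertex set that covers at least a prescribed number of edges has a randomised PTAS when the cost ratio is bounded. For arbitrary costs it has a deterministic quasi-polynomial-time approximation scheme.*

*Proof.* Compute a transitive orientation of the complement [12], and order the vertices by a linear extension of it. By transitivity, the adjacency matrix $w$ satisfies the inequality of Observation 1. The proof of Theorem 5 uses only this inequality and the fact that $w$ takes values in $\{0,\dots,n\}$. Apply it with $n=1$, letting $k$ be the number of edges that may stay uncovered. ∎

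## 4 Candidate Deletion-Kemeny Score for Small Distance

We now turn to exact solutions. Call $u$ and $v$ *adjacent* if $w(u,v)>0$, and put $t=\lceil\sqrt k\rceil$. A sequence $v_1<v_2<\cdots$ of candidates is *locally sparse* if every run of at most $4t+2$ consecutive members induces a graph of maximum degree at most $t$. This local condition excludes all long edges.

**Lemma 7.** *If $v_i$ and $v_j$ are adjacent members of a locally sparse sequence, then $|j-i|\le2t$.*

*Proof.* Otherwise, take an adjacent pair with $j-i>2t$ and $j-i$ as small as possible. By Observation 1, every member between them is adjacent to $v_i$ or to $v_j$.

If $j-i\ge4t+2$, then $v_{i+2t+1}$ is more than $2t$ places from both ends and adjacent to one of them. This contradicts minimality. If $j-i\le4t+1$, the run $v_i,\dots,v_j$ has at most $4t+2$ members. Within it, the degrees of its two ends sum to at least $(j-i-1)+2>2t$. This contradicts local sparsity. ∎

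**Theorem 8.** *For arbitrary costs and any number of rankings, Candidate Deletion-Kemeny Score can be solved in time $m^{6\lceil\sqrt k\rceil}\,|\mathcal I|^{O(1)}$.*

*Proof.* We may assume $k\le nm^2$. We seek a set $S$ of maximum cost with $w(S)\le k$. Such a set induces at most $k$ edges. Hence the set $H$ of its members with more than $t$ neighbours in $S$ has size at most $2t$, and $S\setminus H$ is locally sparse. Guess $H$, discarding guesses with $w(H)>k$.

We build locally sparse sequences $P$ in $\mathcal C\setminus H$ from left to right. The state of $P$ consists of its last $4t+1$ members (all of them if there are fewer) and the number $w(H\cup P)\le k$. For each state we keep a sequence of maximum cost.

The state determines whether appending a candidate $v$ preserves local sparsity. If it does, Lemma 7 shows that every neighbour of $v$ in $P$ is recorded in the state. The state therefore also determines the added weight $w(v,H)+w(v,P)$. Thus the program finds a locally sparse $P$ of maximum cost subject to $w(H\cup P)\le k$.

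We accept if $c(H\cup P)\ge c(\mathcal C)-B$ for some guess. There are $O(m^{2t})$ guesses, $O((k+1)m^{4t+1})$ states per guess, and at most $m$ transitions per state. ∎

## 5 Hardness of Candidate Deletion-Kemeny Score

An instance of Binary CSP has variables over a domain $\Sigma$ and $t$ constraints. Each constraint lists the allowed pairs of values for two distinct variables. We may assume that every variable occurs in a constraint and that every constraint allows some pair.

**Lemma 9.** *In polynomial time, such an instance can be transformed into an equivalent instance of Candidate Deletion-Kemeny Score with three rankings, unit costs, $m=O(t|\Sigma|^2)$ and $k=O(t^2)$.*

*Proof.* Create a *node* for every variable and every constraint, giving $\nu\le3t$ nodes. Join each constraint to its two variables by *links*, giving $2t$ links. The *options* of a variable are its values, and the options of a constraint are its allowed pairs.

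Every option of a node receives a *team* of candidates. The team has three *fillers* and one *port* for each link at the node. The *value* of a port is the value that the option gives to the variable of that link. The CSP is satisfiable exactly when one team per node can be chosen so that the two chosen ports of every link have equal values.

*The rankings.* The ranking $X$ lists the candidates node by node, and team by team within each node. The ranking $R_3$ is obtained from $X$ by reversing the order of the teams within each node, keeping the order inside each team. It disagrees with $X$ exactly on pairs from different teams of the same node. Call these pairs *rivals*.

For $R_1$ and $R_2$, partition the candidates into groups. The three fillers of a team form a group. For each link and value, the ports of that link with that value form a group $P\cup Q$, where $P$ belongs to the earlier node and $Q$ to the later one.

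The ranking $R_1$ lists the groups in any order, each internally ordered as in $X$. The ranking $R_2$ lists the groups in the opposite order. It orders each filler group as in $X$, and lists each port group as $P$ reversed followed by $Q$ reversed.

Call two candidates *friends* if they are fillers of one team, or if they lie in the two different parts of one port group. Both $R_1$ and $R_2$ agree with $X$ on friends. On any other pair, exactly one of them disagrees with $X$. Hence
$$w(S)=\binom{|S|}2+\mathrm{riv}(S)-\mathrm{fr}(S),$$
where the last two terms count the rival and friend pairs in $S$. Set
$$D=3\nu+4t,\qquad B=m-D,\qquad k=\binom D2-3\nu-2t.$$
Further deletions never increase the distance. So we have a yes-instance exactly when some set $S$ of size $D$ satisfies
$$\mathrm{fr}(S)-\mathrm{riv}(S)\ge3\nu+2t=D/2+3\nu/2. \tag{10}$$

*Forward direction.* The teams of a satisfying assignment contain $D$ candidates, no rival pairs, and $3\nu+2t$ friend pairs. So (10) holds.

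*Reverse direction.* Let $S$ have size $D$ and satisfy (10). Let $x_{i,o}$ count its fillers for option $o$ of node $i$. Let $p_{i,g}$ count its ports for link $g$ at node $i$. A link $g$ between nodes $i$ and $j$ contributes at most
$$p_{i,g}\,p_{j,g}\le\binom{p_{i,g}}2+\binom{p_{j,g}}2+\frac{p_{i,g}+p_{j,g}}2$$
friend pairs. The two binomial coefficients count rival pairs, because a team has only one port per link. Let $y_i$ count the rival pairs of $S$ at node $i$ other than pairs of ports of the same link. Since $D=\sum x_{i,o}+\sum p_{i,g}$, we obtain
$$\mathrm{fr}(S)-\mathrm{riv}(S)-\frac D2\le\sum_i\Bigl[\sum_o\frac{x_{i,o}(x_{i,o}-2)}2-y_i\Bigr].$$

An inner summand equals $3/2$ if $x_{i,o}=3$, and is nonpositive otherwise. If $S$ contains $a$ complete filler groups at node $i$, the bracket is at most $3a/2-9\binom a2\le3/2$. It can equal $3/2$ only if $a=1$ and $y_i=0$. By (10), this happens at every node.

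Thus $S$ meets exactly one team per node. Since $|S|=D$, it contains these teams entirely. Now (10) requires the two ports of each of the $2t$ links to be friends. The chosen options therefore give a satisfying assignment. ∎

**Theorem 10.** *For three rankings and unit costs, Candidate Deletion-Kemeny Score is W[1]-hard with parameter $k$, and it is NP-complete.*

*Proof.* Membership in NP is clear. Finding a clique of size $\kappa$ is NP-hard, and W[1]-hard with parameter $\kappa$ [7]. It is a Binary CSP with $\kappa$ variables over the vertex set and $\binom\kappa2$ adjacency constraints. Apply Lemma 9. ∎

Taking $\varepsilon<1/m$ shows that a deterministic scheme with running time polynomial in both $|\mathcal I|$ and $1/\varepsilon$ would imply P = NP. Lemma 9 also bears on the square root in Theorem 8. An algorithm with running time $g(k)\,m^{o(\sqrt k)}$, even for three rankings and unit costs, would solve Binary CSP with $t$ constraints in time $g'(t)\,|\Sigma|^{o(t)}$. See [16] for background on such running times.

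## 6 Conclusion

Unlike the other actions studied by Jain and Thakur, candidate deletion has no exact polynomial-time algorithm unless P = NP. It is nevertheless solvable in polynomial time for every fixed distance bound. For an arbitrary distance bound, its cost can be approximated arbitrarily well: in randomised polynomial time for a bounded cost ratio, and in quasi-polynomial time in general.

We leave open whether there is a PTAS for arbitrary costs, and whether there is a deterministic PTAS for unit costs. The exponents of our scheme are large, so a running time of the form $g(\varepsilon)\,|\mathcal I|^{O(1)}$ would also be of interest.

## References

[1] H. Ahmadzadeh and M. Alimi. An EPTAS for Max-Cut on interval graphs. arXiv:2611.16076, 2026.

[2] M. Alimi, T. Mömke, A. Popa, and M. Ruderer. NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889, 2026.

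[3] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.

[4] R. Bar-Yehuda. Using homogeneous weights for approximating the partial cover problem. *J. Algorithms* 39, 2001.

[5] P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 1995.

[6] I. DeHaan and E. Lee. A PTAS for constraint satisfaction problems on interval graphs and bounded rank-width graphs. arXiv:2611.16966, 2026.

[7] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.* 141, 1995.

[8] W. Fernandez de la Vega and C. Kenyon. A randomized approximation scheme for metric MAX-CUT. *J. Comput. Syst. Sci.* 63, 2001.

[9] Z. Fitzsimmons and E. Hemaspaandra. Kemeny consensus complexity. *IJCAI*, 2021.

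[10] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[11] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM* 45, 1998.

[12] M. C. Golumbic. *Algorithmic Graph Theory and Perfect Graphs*. Academic Press, 1980.

[13] P. Jain and A. Thakur. Bribery's influence on ranked aggregation. arXiv:2603.28574, 2026.

[14] C. Kenyon-Mathieu and W. Schudy. How to rank with few errors. *STOC*, 2007.

[15] P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

[16] D. Marx. Can you beat treewidth? *Theory of Computing* 6, 2010.

[17] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.

[18] D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

[19] D. R. Wood. Characterisations of intersection graphs by vertex orderings. *Australas. J. Combin.* 34, 2006.
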